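\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath}
\newcommand{\pc}{\phi_{\rm cl}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{A Rule of Succession for Continuous Probability Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
When a distribution on the line is written as the square of an amplitude
with a gradient penalty, the posterior for the amplitude has exponentially
many maxima. In practice only the classical solution is kept. Here it is
compared with the exact average over amplitudes, taken at a fixed value of
the Lagrange multiplier for normalization. For every data set, every
smoothing length and every position, the exact mean exceeds the classical
estimate by at least $0.2215\ldots$ and at most $7/6$ of an observation per
smoothing length. The lower constant is sharp, and the upper one cannot be
reduced below $1$. Finite-sample error bars follow. So does a necessary and
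sufficient condition for the gaussian approximation to hold for a positively
weighted integral of the density. For isotropic, positive, decaying
covariances in the plane, no bound of this kind exists.
\end{abstract}
\maketitle

A die which has been rolled $N$ times offers two estimates of its bias. The
most likely probabilities are proportional to the counts. The odds on the
next roll are found instead by averaging over all possible dice. If the
square roots of the probabilities are {\em a priori\/} uniform on a sphere,
the whole effect of this average is to add one half to each count. This is
Jeffreys' form of Laplace's rule of succession. It holds for empty
categories as well as full ones, and it tells us exactly what is lost by
keeping only the maximum.

A continuous version of the sphere was studied by Holy \cite{Holy}, following
Refs.~\cite{GG,BCS}. The distribution is $Q=\psi^2$. Given data
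$x_1,\ldots,x_N$, the amplitude $\psi$ has the weight
\begin{equation}
\label{eq:weight}
\psi^2(x_1)\cdots\psi^2(x_N)\,
\exp\left[-\int dx\left(\frac{\ell^2}{2}(\partial_x\psi)^2
+\lambda\psi^2\right)\right],
\end{equation}
where $\lambda$ is the Lagrange multiplier which normalizes the most likely,
or classical, distribution $Q_{\rm cl}$. On the whole line the fluctuations
have infinite norm, and Ref.~\cite{Holy} imposes normalization on them only to
first order. To go beyond that order we hold $\lambda$ fixed, and take
Eq.~(\ref{eq:weight}) as the definition of the theory. (An exactly normalized
version on an interval, with a prior on $\ell$, is obtained below. The
constrained integral at a single value of $\ell$ is not treated.)

Measure $x$ in units of the smoothing length $1/\kappa$, where
$\kappa^2=2\lambda/\ell^2$, and put $\phi=\sqrt{2\lambda/\kappa}\,\psi$. The
exponential in Eq.~(\ref{eq:weight}) then describes the Ornstein--Uhlenbeck
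process with covariance $\half e^{-|x-x'|}$. We write $\langle\cdot\rangle$
for the average over this process with the weight $\prod_i\phi^2(x_i)$. Here
$N\ge1$, and points may coincide. The classical amplitude is the positive
solution of
\begin{equation}
\label{eq:cl}
\pc(x)=\sum_i\frac{e^{-|x-x_i|}}{\pc(x_i)}.
\end{equation}
It is unique, because the action is a strictly convex function of the
positive values of $\phi$ at the data. We shall compare
\begin{equation}
n(x)=\pc^2(x)=\frac{2\lambda}{\kappa}Q_{\rm cl}
\qquad\mbox{with}\qquad
m(x)=\langle\phi^2(x)\rangle=\frac{2\lambda}{\kappa}\langle Q\rangle .
\end{equation}
The function $n$ is a local count: if all $N$ points lie at $x$, then
$n(x)=N$.

There is reason to doubt that $m$ and $n$ are close. For distinct points,
each of the $2^N$ patterns of signs of the $\phi(x_i)$ contains a maximum of
its own, and when the points are far apart all patterns have nearly the same
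weight. Nodes are a recognized difficulty \cite{JH} for the permanental
process \cite{MM}, in which the same weight arises from Poisson sampling.
There $m$ is a ratio of weighted permanents. It has been approximated by
expansions in cycles \cite{YMM} and by gaussian integration \cite{WB}, without
general error bounds. Rigorous results on gaussian integration assume that
the posterior is concentrated. Katsevich \cite{Kat} estimates the difference
between mean and mode when the square of the number of parameters is small
compared with $N$, and shows that this condition is in general necessary for
accuracy in total variation. Later work treats effective dimensions
\cite{KS}, higher orders up to the threshold of concentration \cite{KK}, and
amplitudes confined to be positive \cite{CJ}. Small samples and sparse tails
are outside these regimes.

How far can the exact mean lie from the classical estimate? Let
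$\omega e^{\omega}=1/e$, and let $c=\half-\omega=0.2215\ldots$. The main
result is that {\em for every data set and every $x$,}
\begin{equation}
\label{eq:main}
c\;\le\;m(x)-n(x)\;\le\;\frac76 .
\end{equation}
{\em The constant $c$ cannot be increased, and $7/6$ cannot be replaced by any
number less than $1$.} Thus all orders of perturbation theory, together with
all the other maxima, amount to about one extra observation. The statement
resembles Darroch's theorem on the mean and mode of a sum of independent
trials \cite{Darroch}.

The proof rests on a similarity of form. Between data points, both $m$ and
$n$ are combinations of $1$ and $e^{\pm2x}$, and at the data they have the same
kinks. For $n$ the three coefficients obey an exact relation; for $m$ they
obey it up to a bounded error. A maximum principle shows that these errors
do not accumulate.

Let $y=\phi^2$. For polynomials in $y$, let $(F,G)$ be the inner product with
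weight $e^{-\phi^2}d\phi/\sqrt\pi$. Define
\begin{equation}
B=\tfrac14\partial_\phi^2=y\partial_y^2+\half\partial_y,
\qquad J=y\partial_y-B.
\end{equation}
The operator $J$ is symmetric, and $-2J$ generates the Ornstein--Uhlenbeck
process. Since $B^*=\frac14(2\phi-\partial_\phi)^2$, one has
\begin{equation}
\label{eq:alg}
y=\half+B+B^*+2J,\qquad JB-BJ=-B .
\end{equation}
Suppose that $x$ is not a data point. Let $F(y)$ be the {\em a priori\/}
expectation of $\prod_{x_i<x}\phi^2(x_i)$ given $\phi^2(x)=y$, and let $G(y)$
be the same for the points to the right of $x$. Starting from $F=1$, we
multiply $F$ by $y$ at each data point and apply $e^{-2tJ}$ across each gap
of length $t$. $G$ is built in the same way from the right. Such polynomial
recursions are familiar in filtering theory \cite{filter}. By the Markov
property, $Z=(F,G)$ is independent of $x$ and $m=(F,yG)/Z$. Hence
\begin{equation}
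\label{eq:m}
m=\half+L+R+2k,\qquad
L=\frac{(BF,G)}{Z},\quad R=\frac{(F,BG)}{Z},\quad k=\frac{(JF,G)}{Z}.
\end{equation}
Within a gap $\partial_xF=-2JF$ and $\partial_xG=2JG$, so
Eq.~(\ref{eq:alg}) gives
\begin{equation}
\label{eq:flow}
L'=-2L,\qquad R'=2R,\qquad k'=0 .
\end{equation}
Also $L+k=(y\partial_yF,G)/Z$ and $R+k=(F,y\partial_yG)/Z$. When $x$ passes a
data point, one factor $y$ moves from $G$ to $F$. Thus $L+k$ rises by one,
$R+k$ falls by one, and $m'=2(R-L)$ falls by exactly $4$. The function $m$
itself is continuous, by Wick's theorem.

For the classical solution, call the left and right parts of the sum in
Eq.~(\ref{eq:cl}) $\sqrt{L_0}$ and $\sqrt{R_0}$. Then
$n=L_0+R_0+2\sqrt{L_0R_0}$, with $L_0'=-2L_0$ and $R_0'=2R_0$. Each data point
lowers $\pc'$ by $2/\pc$, and so lowers $n'$ by $4$. Therefore $d=m-n$ has a
continuous derivative. It tends to $\half$ as $x\to\pm\infty$, and may be
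written
\begin{equation}
\label{eq:d}
d=\Delta+\bigl(\sqrt L+\sqrt R\bigr)^2-\bigl(\sqrt{L_0}+\sqrt{R_0}\bigr)^2,
\qquad \Delta=\half+2k-2\sqrt{LR}.
\end{equation}
It will be shown in a moment that $L,R\ge0$ and
\begin{equation}
\label{eq:Delta}
c\le\Delta\le\tfrac76 .
\end{equation}
Granting this, suppose that $d$ exceeds $7/6$ somewhere. It then has a global
maximum. Evaluate everything there, as a limit from the right if necessary.
The condition $d'=0$ gives $L-L_0=R-R_0$, and $d''\le0$ gives
$(L-L_0)+(R-R_0)\le0$. So $L\le L_0$ and $R\le R_0$, and
Eq.~(\ref{eq:d}) yields $d\le\Delta\le7/6$, a contradiction. If $d<c$
somewhere, the same argument at a global minimum yields $d\ge\Delta\ge c$.
Thus Eq.~(\ref{eq:main}) follows from Eq.~(\ref{eq:Delta}).

Why is $\Delta$ bounded? Its two bounds appear in two different bases. Let
$w_j=(2j)!/4^j$, so that $w_j/w_{j-1}=j(j-\half)$, and let $e_j=y^j/w_j$. Then
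$Be_j=e_{j-1}$, with $e_{-1}=0$. The even Hermite polynomials
$h_j=e^{-B}e_j$ satisfy
\begin{equation}
Bh_j=h_{j-1},\qquad Jh_j=jh_j,\qquad (h_i,h_j)=\delta_{ij}/w_j .
\end{equation}
Write $F=\sum f_ie_i=\sum\hat f_jh_j$ and $G=\sum g_ie_i=\sum\hat g_jh_j$. A
gap of length $t$ replaces $F(y)$ by $(e^{(1-q)B}F)(qy)$, where $q=e^{-2t}$
(Mehler's formula). So a data point and a gap act on the coefficients,
respectively, by
\begin{equation}
f_i\to i(i-\half)f_{i-1},\qquad
f_i\to q^i\sum_{r\ge0}\frac{(1-q)^r}{r!}f_{i+r},
\end{equation}
while $\hat f_j=\sum_{r\ge0}f_{j+r}/r!$. Non-negative log-concave sequences
without internal zeros are closed under shifts, reflections, products and
convolutions \cite{Hoggar}. Hence $f$, $g$, $\hat f$ and $\hat g$ are all of
this kind. Moreover $\hat f_j>0$ for $0\le j\le\deg F$, and likewise for
$\hat g$.

The monomials give the upper bound. We have
$(e_i,e_j)=(\half)_{i+j}/(w_iw_j)$, where $(\half)_r$ is the rising factorial.
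The numbers $f_ig_j(e_i,e_j)/Z$ form a probability distribution on pairs
$(i,j)$. Under it $L$, $R$ and $k$ are the means of the non-negative
quantities
\begin{equation}
L_{ij}=\frac{i(i-\half)}{i+j-\half},\qquad
R_{ij}=\frac{j(j-\half)}{i+j-\half},\qquad
k_{ij}=i-L_{ij}=\frac{ij}{i+j-\half}.
\end{equation}
These obey $L_{ij}R_{ij}=k_{ij}(k_{ij}-\half)$. Either $k_{ij}=0$ or
$k_{ij}\ge2/3$, and in the second range $k_{ij}-\sqrt{k_{ij}(k_{ij}-\half)}$
decreases from the value $1/3$. So $\sqrt{L_{ij}R_{ij}}\ge k_{ij}-1/3$ always.
Averaging and using the Cauchy--Schwarz inequality, we find
$\sqrt{LR}\ge k-1/3$. This is $\Delta\le7/6$.

The Hermite polynomials give the lower bound. Under the distribution
$p_j=\hat f_j\hat g_j/(w_jZ)$, the numbers $k$, $L$ and $R$ are the means of
$j$, $\hat f_{j+1}/\hat f_j$ and $\hat g_{j+1}/\hat g_j$. By log-concavity both
ratios are non-increasing in $j$, so their covariance is non-negative:
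\begin{equation}
\label{eq:cheb}
LR\le\sum_j\frac{\hat f_{j+1}\hat g_{j+1}}{w_jZ}=\sum_jp_j\,j(j-\half).
\end{equation}
If $k=0$ this gives $\Delta=\half$. Otherwise choose $z>0$ with
$z\tanh2z=k$, and compare $p$ with the distribution
\begin{equation}
\pi_j=\frac{z^{2j}}{w_j\cosh2z},\qquad
\sum_j\pi_j\,j=k,\qquad\sum_j\pi_j\,j(j-\half)=z^2 .
\end{equation}
The comparison is a standard one \cite{Whitt}. Since $p_j/\pi_j$ is
log-concave, the $j$ with $p_j>\pi_j$ form an interval $j_1\le j\le j_2$.
Every term of $\sum_j(p_j-\pi_j)(j-j_1)(j-j_2)$ is then non-positive. The two
distributions have the same mean, so the second moment of $p$ is at most that
of $\pi$. By Eq.~(\ref{eq:cheb}), $LR\le z^2$, and
\begin{equation}
\label{eq:low}
\Delta\ge\half-2z(1-\tanh2z)=\half-\frac{4z}{1+e^{4z}} .
\end{equation}
The last fraction has its maximum $\omega$ at $4z=1+\omega$. This proves
Eq.~(\ref{eq:Delta}), and with it Eq.~(\ref{eq:main}).

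Can the constants be improved? Put $M$ points at each of $\pm D$, and let
$M\to\infty$ with $Me^{-2D}=z$ fixed. At $x=0$, both $\hat f_j/\hat f_0$ and
$\hat g_j/\hat g_0$ equal $e^{-2Dj}M!/(M-j)!$ for $j\le M$. This is at most
$z^j$ and tends to $z^j$. So $L,R\to z$ and $k\to z\tanh2z$, while
Eq.~(\ref{eq:cl}) gives $n(0)=4z/(1+e^{-2D})$. Thus $d(0)$ tends to the right
side of Eq.~(\ref{eq:low}), and $c$ is sharp. At the other end, a chain of
clusters of rapidly decreasing size brings $d$ arbitrarily close to $1$; the
calculation is given in note \cite{chainnote}. The best upper constant
therefore lies between $1$ and $7/6$, and is not determined here.

The result extends at once to other Markov priors. Let the covariance be
$\half K$, where $K(x,x')=u_-(x)u_+(x')$ for $x\le x'$, the $u_\pm$ are
positive, and $u_-/u_+$ is increasing. Define $\pc$ by Eq.~(\ref{eq:cl}) with
$K(x,x_i)$ in the numerator. In the coordinate $\xi=\half\ln(u_-/u_+)$, the
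field $\phi(x)/\sqrt{K(x,x)}$ has covariance $\half e^{-|\xi-\xi'|}$, and $\pc$
transforms in the same way. Consequently
\begin{equation}
\label{eq:markov}
c\,K(x,x)\le m(x)-n(x)\le\tfrac76K(x,x).
\end{equation}
The triangle inequality for $\xi$ reads $K(x,x')K(x',x_i)\le K(x',x')K(x,x_i)$,
so that also
\begin{equation}
\label{eq:harnack}
K(x,x')\,\pc(x')\le K(x',x')\,\pc(x).
\end{equation}

One application restores exact normalization. On an interval $[0,\Lambda]$
with free ends, $K(x,x')=2\cosh x\cosh(\Lambda-x')/\sinh\Lambda$. Let
$I=\int\phi^2dx$. Take as prior the gaussian measure weighted by $I^{N+1}$,
and draw the data from $Q=\phi^2/I$. At fixed $I$ the amplitude $\phi/\sqrt I$
has Holy's normalized prior with $\ell^2=I$, so this is a particular
$N$-dependent mixture of his priors. The posterior weight is
$I\prod_i\phi^2(x_i)$. The density of the next observation is therefore
exactly
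\begin{equation}
\frac{n(x)+d(x)}{\int(n+d)\,dx},\qquad c\le\frac{d(x)}{K(x,x)}\le\frac76 ,
\end{equation}
which is the rule of succession in its usual form. Here
$\int K(x,x)\,dx=1+\Lambda\coth\Lambda\le\Lambda+2$. Also $\int n\,dx\ge N$,
because $\int(\pc^2+\pc'^2)\,dx=2N$ and $|\pc'|\le\pc$. For any data, this
prediction is thus within $7(\Lambda+2)/(6N)$ of $n/\int n\,dx$ in total
variation.

What does the mean tell us about the fluctuations? It controls them too,
because a source coupled to $\phi^2$ leaves the prior Markovian. Return to
the line. Let $V$ be a positive measure with compact support and total mass
$v>0$, and consider
\begin{equation}
A=\int\phi^2\,dV,\qquad A_{\rm cl}=\int n\,dV .
\end{equation}
The factor $e^{sA}$ changes the prior covariance to $\half K_s=H_s^{-1}$, where
$H_s=-\partial_x^2+1-2sV$. Every function $\eta$ obeys
$2\eta^2(x)\le\int(\eta'^2+\eta^2)\,dx$, so $H_s\ge(1-s_+v)H_0$, with
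$s_+=\max(s,0)$. For $sv<1$, then, $H_s$ is a strictly positive
Sturm--Liouville operator. Its Green's function has the product form assumed
above, and
\begin{equation}
\label{eq:tau}
\tau(s)\equiv\int K_s(x,x)\,dV\le\frac{v}{1-s_+v}.
\end{equation}
Let $\phi_s$ be the corresponding classical amplitude, and
$a(s)=\int\phi_s^2\,dV$. Eq.~(\ref{eq:markov}) says that
\begin{equation}
\label{eq:source}
c\,\tau(s)\le\frac{d}{ds}\ln\langle e^{sA}\rangle-a(s)\le\tfrac76\tau(s).
\end{equation}

It remains to follow the classical solution, which is smooth in $s$ by the
implicit function theorem. It satisfies $H_s\phi_s=U_s\phi_s$, where
$U_s=2\sum_i\delta(x-x_i)/\phi_s^2(x_i)$. With a dot for $d/ds$,
\begin{equation}
\dot\phi_s=2\Gamma_sV\phi_s,\qquad\Gamma_s=(H_s+U_s)^{-1}.
\end{equation}
$\Gamma_0$ is the propagator of the gaussian approximation ($K_1$ in
Ref.~\cite{Holy}, in the present units). As a Green's function of the same
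type, $\Gamma_s$ is positive, and the resolvent identity gives
$2\Gamma_s\le K_s$ pointwise. By Eq.~(\ref{eq:harnack}),
\begin{equation}
\label{eq:speed}
0\le\dot\phi_s/\phi_s\le\tau(s).
\end{equation}
Differentiating $a$ twice, we obtain
\begin{subequations}
\begin{align}
\dot a&=2\int\phi_s\dot\phi_s\,dV
=\int\dot\phi_s(H_s+U_s)\dot\phi_s\,dx\ \ge\int U_s\dot\phi_s^2\,dx,\\
\ddot a&=6\int\dot\phi_s^2\,dV+2\int U_s\frac{\dot\phi_s^3}{\phi_s}\,dx .
\end{align}
\end{subequations}
Hence $0\le\ddot a\le5\tau\dot a$. The initial slope
\begin{equation}
\sigma^2\equiv\dot a(0)=4\iint\pc(x)\Gamma_0(x,x')\pc(x')\,dV\,dV'
\end{equation}
is the variance of $A$ when $A$ is linearized about $\pc$ and the fluctuations
are taken to be gaussian. For $|s|v\le\half$ we have $\tau\le2v$, so
$|\ln(\dot a/\sigma^2)|\le10|s|v$. In that range Eq.~(\ref{eq:source})
integrates to
\begin{equation}
\label{eq:mgf}
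\ln\bigl\langle e^{s(A-A_{\rm cl})}\bigr\rangle
=\half s^2\sigma^2e^{\theta_1}+\theta_2,\qquad
|\theta_1|\le10|s|v,\quad|\theta_2|\le\tfrac73|s|v .
\end{equation}

The first consequence is a set of error bars. {\em For every data set, every
$x$ and every $u\ge0$, each of the events}
\begin{equation}
\label{eq:bars}
|\phi(x)|\le\sqrt{n(x)}-u,\qquad|\phi(x)|\ge\sqrt{n(x)+7/6}+u
\end{equation}
{\em has posterior probability at most $e^{-u^2}$.} To see this, let $V$ be a
unit mass at $x$. Then $\tau=1/(1-s)$ for all $s<1$. By
Eq.~(\ref{eq:speed}), $a(s)$ is at most $n/(1-s)^2$ for $s>0$, and at least
$n/(1-s)^2$ for $s<0$. Eq.~(\ref{eq:source}) now gives
$\ln\langle e^{sA}\rangle\le bs/(1-s)$, where $b=n$ for $s<0$ and $b=n+7/6$ for
$s>0$. Markov's inequality at the level $A=r^2$, with $1-s=\sqrt b/r$, gives
the bound $\exp[-(r-\sqrt b)^2]$.

When is the gaussian approximation right? {\em Along any sequence of data
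sets and measures $V$, the posterior law of $(A-A_{\rm cl})/\sigma$ tends to
the standard normal law if and only if}
\begin{equation}
\label{eq:crit}
v/\sigma\to0 .
\end{equation}
Sufficiency follows from Eq.~(\ref{eq:mgf}) with $s=t/\sigma$ and $t$ fixed.
For necessity, suppose that the normal limit holds but that, along a
subsequence, $\sigma/v$ has a finite limit. Then $(A-A_{\rm cl})/v$ converges
in law to a centered, possibly degenerate, normal variable. By
Eq.~(\ref{eq:mgf}) with $s=\pm1/(2v)$ it has bounded exponential moments, so
its mean tends to zero. But Eq.~(\ref{eq:main}) keeps that mean above $c$, a
contradiction.

The criterion is easy to apply. Since $\pc$ is a positive zero mode of
$H_0-U_0$, we have $0\le U_0\le H_0$ as quadratic forms. Thus
$\half H_0^{-1}\le\Gamma_0\le H_0^{-1}$, and $\sigma^2$ lies between one and two
times $\iint\pc(x)e^{-|x-x'|}\pc(x')\,dV\,dV'$. At a single point,
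$n\le\sigma^2\le2n$. {\em The approximation therefore holds at $x$ precisely
when $n(x)\to\infty$, however the data are arranged elsewhere.} For the
integral over an interval of length $v\ge1$, Eq.~(\ref{eq:harnack}) and the
Cauchy--Schwarz inequality put $\sigma^2$ between $\half(1-e^{-2})\int n\,dx$
and $4\int n\,dx$. The condition is then much stronger: the average count
must be large compared with the number $v$ of smoothing lengths.

The same estimates apply to Holy's measure of goodness-of-fit. For the trial
amplitude $\sqrt Q$, this measure and its gaussian mean are \cite{orthnote}
\begin{equation}
\chi^2=4\sum_i\frac{\bigl(|\phi(x_i)|-\pc(x_i)\bigr)^2}{n(x_i)},\qquad
\chi^2_{\rm G}=4\sum_i\frac{\Gamma_0(x_i,x_i)}{n(x_i)} .
\end{equation}
{\em The ratio $\langle\chi^2\rangle/\chi^2_{\rm G}$ tends to one whenever
$\sum_in(x_i)^{-2}\big/\sum_in(x_i)^{-1}\to0$.} Indeed, put a unit mass at
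$x_i$ and let $\zeta=(\phi^2-n)/\sigma$ there. The ratio of the $i$th terms is
\begin{equation}
\rho_i=\left\langle\frac{4\zeta^2}{(1+|\phi|/\pc)^2}\right\rangle .
\end{equation}
Eq.~(\ref{eq:cl}) gives $\sigma^2\ge n(x_i)\ge1$, so
$\langle e^{\pm\zeta/2}\rangle$ is universally bounded by
Eq.~(\ref{eq:mgf}). Hence $\rho_i$ is bounded, and by Eq.~(\ref{eq:crit}) it
tends to one along every sequence with $n(x_i)\to\infty$. For each
$\epsilon>0$ there is thus a universal $C_\epsilon$ with
$|\rho_i-1|\le\epsilon+C_\epsilon/n(x_i)$. Since
$\frac14\le\Gamma_0(x_i,x_i)\le\half$, summation proves the claim.

Does the rule survive in higher dimensions? In the plane, take a covariance
$\half C(|x-x'|)$ with $C(0)=1$, where $C$ is continuous, positive, and tends
to zero; $C(D)=e^{-D}$ is an example. Use $C$ in Eq.~(\ref{eq:cl}). {\em Then
$m-n$ is unbounded both above and below as the data vary.} Put $M$ points at
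the origin, and $r$ single points evenly around a circle of radius $D$. Let
$M\to\infty$ with $r$ and $t=MC(D)^2$ fixed. Given $\phi(0)$, the outer values
have prior mean $C(D)\phi(0)$, and their covariance matrix tends to one half of
the identity. The expected product of their squares is therefore a polynomial
$\sum_j\gamma_jY^j$ in $Y=C(D)^2\phi^2(0)$, whose coefficients tend to those of
$(\half+Y)^r$. Integration over $\phi(0)$ gives
\begin{equation}
m(0)-M-\half=
\frac{\sum_jj\gamma_jC(D)^{2j}(M+\half)_j}{\sum_j\gamma_jC(D)^{2j}(M+\half)_j}
\to\frac{rt}{t+\half}.
\end{equation}
The classical values at the center and on the circle satisfy
$\phi_{\rm in}=M/\phi_{\rm in}+rC(D)/\phi_{\rm out}$ and
$\phi_{\rm out}=MC(D)/\phi_{\rm in}+(1+o(1))/\phi_{\rm out}$. So
$\phi_{\rm in}\sim\sqrt M$ and $\phi_{\rm out}\to\beta$, where
$\beta-1/\beta=\sqrt t$. Hence
\begin{equation}
m(0)-n(0)\to\half+r\left(\frac{t}{t+\half}-\frac{\sqrt t}{\beta}\right).
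\end{equation}
The bracket equals $9/11-3/4>0$ for $\beta=2$, and $81/281-9/25<0$ for
$\beta=5/4$. Since $r$ is arbitrary, the claim follows. A cluster in the
plane can have any number of neighbors which are far from one another, and
their errors add.

On the line, then, the classical solution needs no large-sample
justification. At fixed $\lambda$ it gives the mean of the full theory to
within about one observation, in the tails as well as in the bulk, and
Eq.~(\ref{eq:bars}) surrounds it with pointwise error bars which are valid for
any $N$. It also shows, through Eq.~(\ref{eq:crit}), where its own gaussian
fluctuations may be trusted. All of this is read from $Q_{\rm cl}$, which the
algorithm of Ref.~\cite{Holy} already supplies.

\begin{thebibliography}{99}

\bibitem{Holy}
T.~E. Holy, ``The Analysis of Data from Continuous Probability
Distributions,'' Phys.\ Rev.\ Lett.\ {\bf 79}, 3545 (1997).

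\bibitem{GG}
I.~J. Good and R.~A. Gaskins, Biometrika {\bf 58}, 255 (1971). Comparison
arguments for the classical equation, relating it to kernel estimates, were
used by P.~P.~B. Eggermont and V.~N. LaRiccia, Ann.\ Stat.\ {\bf 27}, 1600
(1999).

\bibitem{BCS}
W. Bialek, C.~G. Callan, and S.~P. Strong, Phys.\ Rev.\ Lett.\ {\bf 77}, 4693
(1996).

\bibitem{JH}
S.~T. John and J. Hensman, in {\em Proceedings of the 35th International
Conference on Machine Learning} (2018).

\bibitem{MM}
P. McCullagh and J. M{\o}ller, Adv.\ Appl.\ Probab.\ {\bf 38}, 873 (2006).

\bibitem{YMM}
J. Yang, K. Miescke, and P. McCullagh, arXiv:1108.4920.

\bibitem{WB}
C.~J. Walder and A.~N. Bishop, Proc.\ Mach.\ Learn.\ Res.\ {\bf 70}, 3579
(2017).

\bibitem{Kat}
A. Katsevich, arXiv:2306.07262.

\bibitem{KS}
A. Katsevich and V. Spokoiny, arXiv:2509.07952; see also V. Spokoiny,
arXiv:2204.11038.

\bibitem{KK}
A. Katsevich and A. Katsevich, arXiv:2602.23151.

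\bibitem{CJ}
M. Choi and S. Jeong, arXiv:2605.09562.

\bibitem{Darroch}
J.~N. Darroch, Ann.\ Math.\ Stat.\ {\bf 35}, 1317 (1964).

\bibitem{filter}
R.~K. Boel and V.~E. Bene\v{s}, IEEE Trans.\ Inf.\ Theory {\bf 26}, 561
(1980); J.~H. Manton, V. Krishnamurthy, and R.~J. Elliott, Int.\ J. Adapt.\
Control Signal Process.\ {\bf 13}, 393 (1999); V. Leijdekker and P. Spreij,
Probab.\ Eng.\ Inf.\ Sci.\ {\bf 25}, 393 (2011).

\bibitem{Hoggar}
S.~G. Hoggar, J. Combin.\ Theory B {\bf 16}, 248 (1974).

\bibitem{Whitt}
W. Whitt, J. Appl.\ Probab.\ {\bf 22}, 619 (1985).

\bibitem{chainnote}
Take sites $z_j=jD$, $0\le j\le r$, with $D$ large, and fix $0<u<1$. Let
$\varphi$ be continuous, solve $\varphi''=\varphi$ away from the sites, and
decay at both ends. Let $\varphi'/\varphi$ drop by $u_j=u$ at each $z_j$ with
$j\ge1$. Integration from the right shows that $\varphi$ may be taken
positive, and that the drop $u_0$ at $z_0$ is positive. Put
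$\lfloor Mu_j\varphi^2(z_j)/2\rfloor$ points at $z_j$. As $M\to\infty$,
$\pc/\sqrt M\to\varphi$. The integral over $\phi(x)$ and the $\phi(z_j)$ has
fixed dimension. Its only global maxima are $\pm\pc$, since a change of sign
between neighbors strictly raises the action. Laplace's method, with the
first correction to the mean, gives
\[
d(x)\to\Gamma(x,x)+2\sum_ju_j\,\Gamma(z_j,z_j)\,\Gamma(x,z_j)\,
\frac{\varphi(x)}{\varphi(z_j)},
\]
where $\Gamma=[H_0+\sum_ju_j\delta(x-z_j)]^{-1}$. Now set $x=D/2$ and let
$D\to\infty$. Then $\Gamma(x,x)\to\half$, the term $j=0$ vanishes, and
$\Gamma(z_j,z_j)\to1/(2+u)$ for $j\ge1$. Followed leftward through such a
site, the growing exponential in $\varphi$ is multiplied by $1-u/2$, and that
in $\Gamma(x,\cdot)$ by $1+u/2$. So the limit of $d(x)$ is
\[
\half+\frac{u}{2+u}\sum_{j=1}^r\left(\frac{2-u}{2+u}\right)^j .
\]
This tends to $2/(2+u)$ as $r\to\infty$, and $u$ may be arbitrarily small.

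\bibitem{orthnote}
Ref.~\cite{Holy} also imposes one linear condition on the gaussian
fluctuations $\eta$. Since $\chi^2=2\int U_0\eta^2dx$ in that approximation,
and $2U_0\le\Gamma_0^{-1}$, this lowers $\chi^2_{\rm G}$ by at most $1$.

\end{thebibliography}

\end{document}
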